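# A Short Proof That the Classical Power System Components Admit No Common Passivity Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Chevalier, Vorobev and Turitsyn: no non-singular passivity transformation renders all linearized constant impedances, constant power loads and classical generators passive. The proof adds two load admittances and evaluates one $2\times2$ determinant. It holds at each frequency separately. A second short argument avoids constant power loads. It shows that a capacitor, an inductor and two classical generators, whose rotor angles do not differ by a multiple of $\pi/2$, admit only real multiples of the Dissipating Energy Flow (DEF) energy function. Finally, in a connected network containing two such generators, a shunt capacitor and a lossy inductive line, even bus-dependent energy functions cannot render every component passive unless they all vanish.

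## I. Introduction

Forced oscillations (FOs) spread through a power system from a periodically perturbed device, and operators must find that device before they can remove it. The Dissipating Energy Flow (DEF) method [1], [2] does so by tracing a conserved quadratic quantity back to its origin. The inference is safe when no healthy component can produce this quantity, that is, when every healthy component is passive.

Resistance spoils this property. Reference [3] interpreted the DEF method as a transformation of the component admittances, and showed that it leaves resistive elements indefinite. Chevalier, Vorobev and Turitsyn [4, Theorem 1] then proved that no other transformation repairs the defect. Theirs is the only earlier proof known to us. It uses inductors, capacitors, and an undamped generator on both sides of its resonance and at two rotor angles, to show that three basis matrices must be lossless. It then classifies the transformations with this property through their Hermitian and perhermitian symmetries, and rejects them by an eigenvalue calculation.

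Other studies treat particular choices of inputs and outputs. Strehle et al. [5] give conditions for the ordinary passivity of voltage dependent loads. Dey and Kulkarni [6] exclude passivity of the network in several polar formulations by inspecting the trace or diagonal of a Hermitian part. Obstructions to transient stability energy functions in lossy systems are older [7], [8], and concern a different problem.

Our proof starts from a familiar load modeling fact, used for example in [9]: to first order, an equal mixture of constant impedance and constant power is a constant current load. The current drawn by this mixture does not respond to voltage magnitude, and we show that this alone forces the transformation to be singular. This paper makes three contributions.

1. We prove [4, Theorem 1] in full from four load admittances, with no classification of transformations and no generator dynamics.
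2. The proof in [4] also singles out the DEF transformation, and it does not use constant power loads. We recover both features at one frequency and for arbitrary damping, from a capacitor, an inductor and two generators whose rotor angles do not differ by a multiple of $\pi/2$.
3. We exclude nonzero bus-dependent energy functions in any connected network with two such generators, a shunt capacitor and a lossy inductive line.

Section II recalls the models. Section III proves the main theorem and then its load-free version. Section IV applies the argument to a given network, Section V gives a numerical illustration, and Section VI concludes. The proof of the main theorem needs only Sections II and III-A.

## II. Perturbative Component Models

### A. Admittance Matrices

We use the models of [3], [4]. At a forcing frequency $\Omega$, a component has an admittance $\mathcal Y\in\mathbb C^{2\times2}$. It maps the rectangular voltage perturbation $\mathbf v=[\tilde V_r,\tilde V_i]^\top$ to the perturbation of the current flowing into the component. We write $j$ for the imaginary unit, $*$ for conjugation, $\dagger$ for conjugate transposition, $\mathbb 1$ for the identity, and

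$$
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

Constant impedances and constant power loads have the admittances

$$
\mathcal Y_z(G,B)=G\mathbb 1+BJ=\begin{bmatrix}G&-B\\B&G\end{bmatrix},
\qquad
\mathcal Y_p(P,Q)=\begin{bmatrix}-P&Q\\Q&P\end{bmatrix},
\tag{1}
$$

with real parameters. An impedance is *lossy* if $G>0$. A capacitor has $G=0<B$, and an inductor has $G=0>B$.

Consider a load drawing the power $P+jQ$ at the steady state voltage $V=1$. If it is a constant impedance, then $I=(P-jQ)V$, and its admittance is $\mathcal Y_z(P,-Q)$. If it is a constant power load, then $I=(P-jQ)/V^*$. Thus $\Delta I=-(P-jQ)\Delta V^*$, and its admittance is $\mathcal Y_p(P,Q)$.

A classical generator with rotor angle $\delta$ and transient reactance $X_d'>0$ has the admittance [4, eqs. (40), (41)]

$$
\mathcal Y_g=\gamma\,\mathbf u\mathbf w^\top-\frac{1}{X_d'}J,
\qquad
\mathbf u=\begin{bmatrix}\cos\delta\\ \sin\delta\end{bmatrix},
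\quad
\mathbf w=-J\mathbf u,
\tag{2}
$$

where

$$
\gamma=\frac{(\mathrm E'/X_d')^2}{\kappa-m\Omega^2+j\Omega D}.
$$

Here $\mathrm E'>0$ is the internal voltage, $\kappa$ the synchronizing coefficient, $m$ the inertia and $D$ the damping. Whenever a generator appears, we assume that its admittance is defined at $\Omega$, which excludes a vanishing denominator. Then $\gamma\neq0$.

### B. Quadratic Energy and Passivity

A *passivity transformation* is a pair of non-singular matrices $\mathbf M,\Gamma\in\mathbb C^{2\times2}$. It renders $\mathcal Y$ passive if

$$
\mathbf M\mathcal Y\Gamma+(\mathbf M\mathcal Y\Gamma)^\dagger\succeq0.
\tag{3}
$$

As in [4, Corollary 3], a congruence merges the two matrices into one. Multiplying (3) by $(\Gamma^{-1})^\dagger$ on the left and by $\Gamma^{-1}$ on the right gives the equivalent condition

$$
H(\mathcal Y):=N\mathcal Y+(N\mathcal Y)^\dagger\succeq0,
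\tag{4}
$$

where $N=(\Gamma^{-1})^\dagger\mathbf M$ is non-singular.

**Definition 1.** For any $N\in\mathbb C^{2\times2}$, we call $\mathcal Y$ **passive** under $N$ if $H(\mathcal Y)\succeq0$, and **lossless** if $H(\mathcal Y)=\mathbf 0$.

Passivity thus means that the quadratic power $P^\star=\mathrm{Re}\{\mathbf v^\dagger N\mathcal Y\mathbf v\}$ is nonnegative for every $\mathbf v$. Up to a positive factor, the DEF method uses $N=-jJ$ [3]. Since $H$ is linear over the reals, nonnegative combinations of passive admittances are passive.

## III. Energy Function Analysis

### A. Nonexistence of a Common Transformation

The first sentence of the following theorem is [4, Theorem 1]. The second names the components responsible.

**Theorem 1.** *No non-singular $\mathbf M,\Gamma\in\mathbb C^{2\times2}$ satisfy (3) for all constant power loads, constant impedances and classical generators. Indeed, for any real $P_1,Q_1,P_2,Q_2$ with $P_1Q_2\ne P_2Q_1$, no such pair satisfies (3) for the four loads*

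$$
\mathcal Y_z(P_k,-Q_k),\quad \mathcal Y_p(P_k,Q_k),\qquad k=1,2.
$$

*Proof.* Suppose that the four loads satisfy (4). For each $k$, the average

$$
\mathcal Y=\tfrac12\mathcal Y_z(P_k,-Q_k)+\tfrac12\mathcal Y_p(P_k,Q_k)
=\begin{bmatrix}0&Q_k\\0&P_k\end{bmatrix}
\tag{5}
$$

is then passive. Writing $[a,b]^\top=N[Q_k,P_k]^\top$, we have

$$
H(\mathcal Y)=\begin{bmatrix}0&a\\a^*&b+b^*\end{bmatrix}\succeq0.
$$

The determinant is $-|a|^2$, so $a=0$. The first row of $N$ therefore annihilates the two independent vectors $[Q_k,P_k]^\top$. That row is zero, contradicting the non-singularity of $N$. ∎

**Remark 1.** Any two ordinary loads with different power factors supply suitable $P_k,Q_k>0$. The theorem therefore holds whether the parameters in (1) range over all real numbers, as in [4], or are restricted to positive resistance and positive consumption. It also holds however the family of generators is specified, since none is used. Finally, the four admittances do not depend on $\Omega$, so a frequency-dependent transformation fails at every frequency at which it is non-singular.

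### B. Systems Without Constant Power Loads

The main theorem is now proved. The argument in [4] yields two further facts: constant power loads can be omitted, and the DEF transformation is the only candidate. We obtain both by the same idea, using the same kinds of test components as [4]. The determinant step above is a case of the following standard fact about matrices.

**Lemma 1.** *If $A$ is a square matrix with $A+A^\dagger\succeq0$ and $A\mathbf x=\mathbf 0$, then $\mathbf x^\dagger A=\mathbf 0$.*

*Proof.* We have $\mathbf x^\dagger(A+A^\dagger)\mathbf x=0$. Semidefiniteness gives $(A+A^\dagger)\mathbf x=\mathbf 0$, and so $A^\dagger\mathbf x=\mathbf 0$. ∎

**Corollary 1.** *If a capacitor and the generator (2) are passive under $N$, then $\mathbf u^\top N\mathbf u=0$.*

*Proof.* The capacitor makes $J$ passive. Hence $\mathcal Y_g+J/X_d'=\gamma\mathbf u\mathbf w^\top$ is passive, and it annihilates the real vector $\mathbf u$. Lemma 1, with $A=\gamma N\mathbf u\mathbf w^\top$, gives $\gamma(\mathbf u^\top N\mathbf u)\mathbf w^\top=\mathbf 0$. Both $\gamma$ and $\mathbf w$ are nonzero. ∎

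**Theorem 2.** *Fix $\Omega$. Suppose that a capacitor, an inductor and two classical generators are passive under $N\in\mathbb C^{2\times2}$, and that the rotor angles satisfy*

$$
\delta_2-\delta_1\notin\tfrac{\pi}{2}\mathbb Z.
\tag{6}
$$

*Then $N=j\beta J$ for some real $\beta$. If $N\ne\mathbf 0$, then $H(\mathcal Y_z)$ is indefinite for every lossy impedance.*

*Proof.* Let $R$ be the rotation by $\delta_1$, and replace $N$ and each $\mathcal Y$ by $R^\top NR$ and $R^\top\mathcal YR$. This preserves passivity, fixes $J$, and subtracts $\delta_1$ from both rotor angles. We may therefore assume that $\delta_1=0$ and $\sin\delta_2\cos\delta_2\ne0$.

Write $N=[n_{ik}]$. Both $J$ and $-J$ are passive, so

$$
NJ=\begin{bmatrix}n_{12}&-n_{11}\\ n_{22}&-n_{21}\end{bmatrix}
$$

is skew-Hermitian. Thus $n_{22}=n_{11}^*$, and $n_{21}=j\beta$ with $\beta$ real. Corollary 1 at $\delta_1$ gives $n_{11}=0$, and hence $n_{22}=0$. At $\delta_2$ it then gives $n_{12}+n_{21}=0$. Therefore $N=j\beta J$.

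Finally, $H(G\mathbb 1+BJ)=2j\beta GJ$ has the eigenvalues $\pm2\beta G$. ∎

**Remark 2.** Some condition on the angles is needed. Suppose that every generator has $\delta=0$ and $\Omega D\ge0$, and take

$$
N=-j\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$

Then every impedance is lossless, and $H(\mathcal Y_g)=\mathrm{diag}(0,-2\,\mathrm{Im}\,\gamma)\succeq0$.

## IV. Practical Application to a Given Network

Theorem 1 concerns one transformation shared by whole classes of components. An operator who knows the network might instead tune a separate matrix $N_i$ for each bus $i$ and each forcing frequency. We now give conditions under which this also fails.

As in [4], we treat series branches and shunt elements as separate components. A shunt $\mathcal Y$ at bus $i$ absorbs the quadratic power $\mathrm{Re}\{\mathbf v_i^\dagger N_i\mathcal Y\mathbf v_i\}$. A branch $\mathcal Y$ between buses $i$ and $k$ absorbs, through its two ends,

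$$
\mathrm{Re}\{(\mathbf v_i^\dagger N_i-\mathbf v_k^\dagger N_k)\,\mathcal Y(\mathbf v_i-\mathbf v_k)\}.
\tag{7}
$$

A component is passive if its absorbed power is nonnegative for all terminal voltages.

**Theorem 3.** *Fix $\Omega$, and consider a connected network whose branches have nonzero admittances of the form $\mathcal Y_z$. Suppose that it contains a shunt capacitor, two classical generators satisfying (6), and a branch with $G>0>B$. If matrices $N_i\in\mathbb C^{2\times2}$ render every component passive, then all $N_i$ are zero.*

*Proof.* The power (7) equals $\mathrm{Re}\{\mathbf x^\dagger A\mathbf x\}$ with

$$
\mathbf x=\begin{bmatrix}\mathbf v_i\\ \mathbf v_k\end{bmatrix},
\qquad
A=\begin{bmatrix}N_i\mathcal Y&-N_i\mathcal Y\\-N_k\mathcal Y&N_k\mathcal Y\end{bmatrix}.
$$

If $\mathbf v_i=\mathbf v_k=\mathbf v$, then $A\mathbf x=\mathbf 0$. Lemma 1 gives $\mathbf v^\dagger(N_i-N_k)\mathcal Y=\mathbf 0$ for every $\mathbf v$. A nonzero $\mathcal Y_z$ has determinant $G^2+B^2>0$, so $N_i=N_k$. By connectivity, all $N_i$ equal one matrix $N$. Setting $\mathbf v_k=\mathbf 0$ in (7) shows that every branch admittance is passive under $N$.

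The capacitor makes $J$ passive. Adding $|B|J$ to the lossy branch shows that $\mathbb 1$ is passive, so $N+N^\dagger\succeq0$. By Corollary 1, the quadratic form of $N+N^\dagger$ vanishes at the vectors $\mathbf u$ of both generators. These vectors thus lie in its kernel, and they are independent by (6). Hence $H(\mathbb 1)=N+N^\dagger=\mathbf 0$.

It follows that $H(BJ)=H(G\mathbb 1+BJ)\succeq0$, so the inductor $BJ$ is passive under $N$. Theorem 2 now applies. Since the lossy branch is passive, it gives $N=\mathbf 0$. ∎

## V. Test Results

The proof of Theorem 1 also produces an oscillation that violates passivity. For non-singular $N$, we have $a\neq0$ for at least one $k$. By (5), the voltage $\mathbf v=[z,1]^\top$ makes the corresponding two loads absorb the total power $2\,\mathrm{Re}\{z^*a+b\}$. This is negative when $z$ is a sufficiently large negative multiple of $a$. Scaling $\mathbf v$ down preserves the sign, so the violation occurs at arbitrarily small amplitudes.

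Table I illustrates this for $P+jQ=0.8+0.6j$ and three choices of $N$. The values are exact and follow directly from (1). In each row, one of the two loads appears as a source.

**Table I. Quadratic power absorbed by two loads**

| $N$ | $\mathbf v^\top$ | Constant impedance | Constant power | Total |
|---|---|---|---|---|
| $\mathbb 1$ | $[-2,\,1]$ | $4.0$ | $-4.8$ | $-0.8$ |
| $J$ | $[1,\,1]$ | $1.2$ | $-1.6$ | $-0.4$ |
| $-jJ$ (DEF) | $[-j,\,1]$ | $-1.6$ | $0$ | $-1.6$ |

## VI. Conclusion and Future Work

The nonexistence theorem of [4] follows from one cancellation. Matched constant impedance and constant power loads sum to an admittance with a zero column, and passivity at two power factors turns that column into a zero row of the transformation. Cancelling a generator's reactance, or applying equal voltages to both ends of a line, gives Theorems 2 and 3 by the same principle.

These results concern the passivity of every component separately. They do not imply that the DEF method fails in a particular event, because generator damping can outweigh the energy produced elsewhere. A natural next question is which groups of components become passive under a common transformation once they are aggregated.
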